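# A random walk on patches of white noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taylor and Meyer model the patch-graph of a rapidly varying signal by an Erdős–Rényi graph. We ask whether white noise itself produces such a graph. Take $N$ maximally overlapping patches of length $d$ and connect each to its $\nu$ nearest neighbors, where $\log^8N\le\nu=N^{o(1)}$ and $d\ge\nu^{24}$. This graph can always be told apart from an Erdős–Rényi graph, because the time shift is almost an automorphism. Nevertheless, when $d\ll N$ the second eigenvalue of its random walk is $(2+o(1))/\sqrt\nu$, the smallest possible value. For $N\ll d\ll N\log N$ it is larger by the factor $\sqrt{d/N}$. For still longer patches it is given by a variational problem whose limit is the Sen–Virág constant for random Toeplitz matrices. All commute times are $(2+o(1))N$ throughout. When $d\gg N$, each coordinate of the commute time embedding concentrates on a few narrow frequency bands, although the signal has a flat spectrum.

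## 1. Introduction

**Problem statement and motivation.** Many algorithms for time series and images cut the signal into patches, connect similar patches, and run a random walk on the resulting graph. Taylor and Meyer [17] explain the success of these algorithms with two models. Smooth parts of the signal are represented by a thick path, the *slow graph*. Rough parts are represented by an Erdős–Rényi graph, the *fast graph*. Both models are suggested by experiments, and neither is derived from a signal.

We therefore ask: *is the patch-graph of white noise a fast graph, and for which patch lengths?* One might expect longer patches to improve the agreement, since geometric graphs on independent points approach Erdős–Rényi graphs as the dimension grows. But consecutive patches share all but one of their samples. The $N^2$ entries of the weight matrix are functions of only $N+d-1$ random numbers, and entries on a common diagonal become more dependent as $d$ grows.

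**Outline of our approach and results.** We study the actual nearest-neighbor graph of [17], with its normalization and its weights. We find the leading nontrivial eigenvalues of the random walk to first order.

| Patch length | $\sqrt\nu\,\lambda_2$ is asymptotic to |
|---|---|
| $\nu^{24}\le d\ll N$ | $2$ |
| $N\ll d\ll N\log N$ | $2\sqrt{d/N}$ |
| $d\sim aN\log N$ | $K(a)\sqrt{2\log N}$ |
| $d\gg N\log N$ | $0.8288\ldots\sqrt{2\log N}$ |

The function $K$ is defined in (4.1). When $d$ is of order $N$, we determine $\lambda_2$ only within a factor of three.

The main tool is a term-by-term comparison of the moments of the patch-graph with those of a matrix whose diagonals are independent. The Gaussian version of that matrix is controlled by a random band matrix in the Fourier basis, of bandwidth about $N\log N/d$.

**Organization.** Section 2 defines the patch-graph. Section 3 describes the structure that overlap imposes on it. Section 4 states the main results, and Section 5 discusses their scope and earlier work. The proofs are in the appendices.

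## 2. Preliminaries and notation

**Definition 2.1.** A *white noise* is a sequence $x_1,x_2,\ldots$ of independent copies of a fixed sub-Gaussian variable with mean $0$ and variance $1$. Its *patches* are
$$\mathbf x_n=(x_n,\ldots,x_{n+d-1})^T,\qquad n=1,\ldots,N.$$
They involve $N'=N+d-1$ samples.

**Definition 2.2** ([17]). Let $\rho(\mathbf x,\mathbf y)=\big\|\mathbf x/\|\mathbf x\|-\mathbf y/\|\mathbf y\|\big\|$, and fix $\sigma\in(0,\infty]$. In the *patch-graph* $\Gamma$, two distinct patches are connected if either is among the $\nu$ nearest neighbors of the other for $\rho$. Ties are broken by index. An edge has weight $w_{n,m}=e^{-\rho^2(\mathbf x_n,\mathbf x_m)/\sigma^2}$, and $w_{n,n}=1$.

**Definition 2.3.** Let $W$ be the weight matrix and $D$ the diagonal matrix of its row sums. Let $1=\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $S=D^{-1/2}WD^{-1/2}$, with orthonormal eigenvectors $\phi_1,\phi_2,\ldots$. The *commute time* $\kappa(\mathbf x_n,\mathbf x_m)$ is the expected duration of a round trip between the two patches for the walk $D^{-1}W$.

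With $\pi_n=D_{n,n}/\operatorname{tr}D$, the embedding of [17] into $\mathbb R^{d'}$ has coordinates $\phi_j(n)/\sqrt{\pi_n(1-\lambda_j)}$, for $2\le j\le d'+1$.

We write
$$\ell=\log N,\qquad a=\frac d{N\ell},$$
and assume throughout that $N\to\infty$ and
$$\ell^8\le\nu=N^{o(1)},\qquad d\ge\nu^{24},\qquad 1\le d'=N^{o(1)}.\tag{2.1}$$
There is no upper bound on $d$. "With high probability" (w.h.p.) means with probability tending to one. The letter $Z$ denotes a standard normal variable.

## 3. Warm up: a first look at the weight matrix

Long patches have nearly equal norms, so the graph is governed by
$$Q_{n,m}=d^{-1/2}\langle\mathbf x_n,\mathbf x_m\rangle,\qquad n\ne m.$$
Call $|n-m|$ the *lag* of the pair $\{n,m\}$. The products $x_ix_{i+h}$ with $h\ge1$ are orthonormal, so
$$\mathbb E\,Q_{n,n+h}Q_{n',n'+h'}=\mathbf 1_{h=h'}\,(1-|n-n'|/d)_+ .\tag{3.1}$$
Different diagonals are uncorrelated, while each diagonal varies slowly. This structure can be detected even if the time labels of the vertices are erased.

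**Proposition 3.1.** *W.h.p. $\Gamma$ has $(1+o(1))N\nu/2$ edges, and for all but $o(N\nu)$ of its edges $\{n,m\}$, the pair $\{n+1,m+1\}$ is also an edge. In an Erdős–Rényi graph of density at most $2\nu/N$, w.h.p. no ordering of the vertices gives as many as $N\nu/4$ such edges.*

The proof is in Appendix B. The two models are thus at total variation distance $1-o(1)$, even as unlabeled graphs.

A heuristic calculation suggests when the random walk feels the difference. An edge requires $Q_{n,m}\gtrsim\sqrt{2\ell}$. Such rare events stay correlated along a diagonal for about $d/\ell$ steps. For small $a$, testing the centered adjacency matrix against one normalized pure tone therefore gives a variable of variance about $2a\nu$. The best of $N$ tones gives about $2\sqrt{\nu d/N}$. This overtakes the Erdős–Rényi value $2\sqrt\nu$ when $d$ reaches $N$.

## 4. The spectrum of the patch-graph and the analysis of its embedding

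### 4.1. The limiting profile

Let $\psi(s)=\mathbb P(Z^2\ge|s|)$. This function is convex and decreasing on $[0,\infty)$, and $\int_{\mathbb R}\psi=2$. For $v\in L^2(\mathbb R)$, let $r_v(s)=\int\overline{v(x)}\,v(x+s)\,dx$.

**Definition 4.1.** For $a\in(0,\infty]$, set
$$K(a)^2=\sup\Big\{\int_{-1}^1\psi(s/a)\,|r_v(s)|^2\,ds:\ \operatorname{supp}v\subset[0,1],\ \|v\|_2=1\Big\}.\tag{4.1}$$

Continuous nonnegative functions on $[0,1]$ suffice in the supremum. Since $|r_v|\le1$, the function $K$ is continuous and $K(a)^2\le2a$. Taking $v=\mathbf 1_{[0,1]}$ shows that $K(a)^2\sim2a$ as $a\to0$. By Plancherel's theorem, $K(\infty)$ is the squared $2\to4$ norm of the sine kernel, which is $0.8288\ldots$ [15].

### 4.2. The main result

**Theorem 4.2.** *Assume (2.1), and put*
$$\Lambda=\max\big\{2,\ K(a)\sqrt{2\log N}\big\}.$$
*With high probability,*
$$(1-o(1))\Lambda\le\sqrt\nu\,\lambda_{d'+1}\le\sqrt\nu\,\lambda_2\le3\Lambda .$$
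*If $d/N\to0$ or $d/N\to\infty$, the factor $3$ can be replaced by $1+o(1)$.*

*Proof.* The upper bounds are proved in Appendix C and the lower bounds in Appendix D. ∎

The Alon–Boppana argument shows that $2/\sqrt\nu$ is asymptotically the smallest second eigenvalue possible at this degree. For $d=o(N)$, the patch-graph is therefore an optimal expander, although the time shift preserves almost all of its edges.

**Corollary 4.3.** *W.h.p. $\Gamma$ is connected, and $\kappa(\mathbf x_n,\mathbf x_m)=(2+o(1))N$ uniformly over $n\ne m$.*

*Proof.* We use the standard spectral argument [11, 12]. Theorem 4.2 gives $\lambda_2=o(1)$. The vector $z=e_n/\sqrt{\pi_n}-e_m/\sqrt{\pi_m}$ is orthogonal to $\phi_1$, and
$$\kappa(\mathbf x_n,\mathbf x_m)=\sum_{j\ge2}\frac{\langle z,\phi_j\rangle^2}{1-\lambda_j}.$$
This lies between $\|z\|^2+z^TSz$ and $\|z\|^2/(1-\lambda_2)$. By Lemma B.1, $\|z\|^2\sim2N$ and the entries of $S$ are $O(1/\nu)$. ∎

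### 4.3. The coordinates of the embedding

To first order, the commute times do not see the transition at $d\asymp N$. The truncated embedding does acquire structure beyond it. Write $\hat\phi(\theta)=\sum_n\phi(n)e^{-in\theta}$.

**Theorem 4.4.** *Assume (2.1) and $d/N\to\infty$, and fix $\varepsilon>0$. W.h.p., for every $2\le j\le d'+1$ there is a union $\Omega_j$ of at most $N^\varepsilon$ arcs, each of length at most $N^{\varepsilon-1}$, such that*
$$\frac1{2\pi}\int_{\Omega_j}|\hat\phi_j(\theta)|^2\,d\theta\ge1-o(1).$$

The proof is in Appendix E. Since $\pi_n\sim1/N$ uniformly, the same holds for the normalized coordinates of the embedding. Narrow-band oscillations in these coordinates are thus no evidence that the signal oscillates.

## 5. Discussion

Under (2.1), the fast graph predicts the commute times of white noise correctly for every patch length. It predicts the leading eigenvalues correctly when $d\ll N$, and incorrectly when $d\gg N$.

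### 5.1. Parameter selection

The exponents $8$ and $24$ in (2.1) have not been optimized. They allow polylogarithmic degrees and patch lengths. The results are asymptotic, however, and give no numerical guarantee for the short patches used in the experiments of [17]. Neither the fixed scale $\sigma$ nor the law of the noise affects the limits.

### 5.2. Related work

Graphs of time-delay vectors are also known as recurrence networks [6]. Das and Giannakis [5] show that kernel operators built from infinitely many delays commute with the Koopman operator. This is the mechanism behind Proposition 3.1 and Theorem 4.4. Our results concern the sampling fluctuations of a sparse graph when $N$ and $d$ grow together.

For *independent* points, the spectra of nonlinear inner-product matrices were studied by Cheng and Singer [4]. For sparse spherical threshold graphs with threshold $\tau$ and mean degree $\nu$, Fernandez and Zhu [9] bound the centered adjacency matrix by $O(\sqrt{\nu\log N}+\nu\tau)$. In sufficiently high dimension those graphs are close to Erdős–Rényi graphs in total variation; see [7]. Proposition 3.1 rules out that route for overlapping patches. Theorem 4.2 shows that, for patches, the factor $\sqrt{\log N}$ is absent when $d=O(N)$ and present when $d\gtrsim N\log N$. We know of no earlier determination of the spectral gap of this patch-graph.

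Friesen and Löwe [10] found limiting spectral distributions for matrices with independent, internally correlated diagonals. Sen and Virág [15] found the top eigenvalue of random Toeplitz matrices, and our frequency windows in Section C.3 follow their idea. The general inequality of [1], applied to our Gaussian model, gives the constant $2$ when $d\ll N/\log^2N$. To reach $d\ll N$, we adapt the comparison with a smaller Wigner matrix due to Bandeira and van Handel [2]. A related eigenvector transition, for sparse matrices with independent entries, appears in [16].

### 5.3. Open questions

We have not found the limit of $\sqrt\nu\,\lambda_2$ when $d/N$ tends to a positive constant. Theorem 4.2 shows that it cannot be $2$ if that constant exceeds one. Our method also leaves out $d<\nu^{24}$, where the geometry of the sphere should eventually dominate. The corresponding problem for two-dimensional patches remains to be studied.

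## Appendix A. Comparison with independent diagonals

### A.1. Results that we use

For a random Hermitian matrix $X$ of size $n\ge2$ and an even $k\ge\log n$, write $[X]_k=(\mathbb E\operatorname{tr}X^k)^{1/k}$. This is a norm, and $\mathbb P(\|X\|>u[X]_k)\le u^{-k}$. Put $s(X)^2=\|\mathbb E(X-\mathbb EX)^2\|$.

**(F1)** *Cumulants* [8, Chapter 9]. Suppose that $m$ real variables, each bounded in modulus by $u$, have a dependency graph with degrees less than $\Delta$. Then the $r$th cumulant of their sum has modulus at most $2^{r-1}r^{r-2}m\Delta^{r-1}u^r$.

**(F2)** *Moment universality* [3, Section 2.2]. Suppose that $X-\mathbb EX$ is a sum of independent centered Hermitian matrices of norm at most $8$. If $X'$ is Gaussian with the same mean and covariance, then
$$\big|[X]_k-[X']_k\big|\le C\big(s(X)^{2/3}k^{2/3}+k\big).$$

**(F3)** *Noncommutative Khintchine inequality* (see [3]). If $X$ is centered Gaussian, then $[X]_k\le Cs(X)\sqrt k$. In particular, $\mathbb E\|X\|\le Cs(X)\sqrt{\log n}$.

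**(F4)** *Gaussian concentration.* If $X$ is centered Gaussian and $\operatorname{Var}(v^*Xv)\le u^2$ for all unit vectors $v$, then for every even $k$,
$$(\mathbb E\|X\|^k)^{1/k}\le\mathbb E\|X\|+u\gamma_k,\qquad \gamma_k=\big(2^{k/2}(k/2)!\big)^{1/k}\sim\sqrt{k/e}.$$

Passing to subsequences, we may assume that $d/N$ and $a$ converge in $[0,\infty]$.

### A.2. The joint law of the inner products

We may also assume $|x_n|\le\log N'$. To see this, take the union of $\{|x_n|>\frac12\log N'\}$ with an independent event of probability $N'^{-2}$. On this union, replace $x_n$ by its conditional mean, which is $o(1)$. The new variable is centered with variance $1-o(1)$, and we rescale it. W.h.p. the graph is unchanged.

Let $(Z_{n,m})$ be the centered Gaussian field with covariance (3.1). Its diagonals are independent. Set
$$\eta=d^{-1/24}\le1/\nu,\qquad R=d^{1/8}.$$

**Lemma A.1.** *Let $e_1,\ldots,e_k$ be pairs, with repetitions allowed and $k\le\ell^4$. On the polydisc $\|z\|_\infty\le R$ in $\mathbb C^k$,*
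$$\mathbb Ee^{\sum z_iQ_{e_i}}=e^{\mathcal H(z)}\,\mathbb Ee^{\sum z_iZ_{e_i}},$$
*where $\mathcal H$ is analytic, $\mathcal H(0)=0$ and $|\mathcal H|\le1$.*

*Proof.* For real $z$, the sum $\sum z_iQ_{e_i}$ has $kd$ terms, each bounded by $u=R\log^2N'/\sqrt d$. Each term involves two samples, and each sample occurs in at most $2k$ terms. By (F1) with $\Delta=4k$, the $r$th cumulant $P_r(z)$ satisfies $|P_r(z)|/r!\le d(8eku)^r$.

The function $P_r$ is a homogeneous polynomial. For complex $z$, the number $2^{-r}P_r(z)$ is the $r$th Fourier coefficient of $\theta\mapsto P_r(\operatorname{Re}(e^{i\theta}z))$. Hence $|P_r|/r!\le d(16eku)^r$ on the polydisc.

By (2.1), $\ell\le d^{1/192}$, so $ku=O(d^{-11/32})$. Thus $\mathcal H=\sum_{r\ge3}P_r/r!$ is $O(d^{-1/32})$. The identity holds near $0$ and extends by analyticity. ∎

Taking $k=1$ gives $\mathbb P(|Q_{n,m}|>\ell/2)\le2e^{1-\ell^2/8}$. Hoeffding's inequality gives $|\|\mathbf x_n\|^2-d|\le\ell\sqrt d\log^2N'$ for all $n$, w.h.p. Put $\tilde Q_{n,m}=dQ_{n,m}/(\|\mathbf x_n\|\|\mathbf x_m\|)$. Then $\rho^2(\mathbf x_n,\mathbf x_m)=2-2\tilde Q_{n,m}/\sqrt d$, and w.h.p.
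$$|Q_{n,m}|\le\ell/2,\qquad|\tilde Q_{n,m}-Q_{n,m}|\le d^{-1/4}\qquad\text{for all }n\ne m.\tag{A.1}$$

### A.3. Smooth windows

Define $t$ by $\mathbb P(Z>t)=\nu/N$, so that $t^2\sim2\ell$. Set
$$\mu=\ell^3,\qquad J=\lceil\sqrt\nu\,\ell^{-9/4}\rceil,\qquad w=\frac\mu{\nu t},\qquad t_j=t+(J-j)w .$$
The *windows* are $I_0=[t_0,\ell]$ and $I_j=[t_j,t_{j-1})$ for $1\le j\le2J$. Note that $J\to\infty$, $w\ge d^{-1/4}$ and $tJw\to0$. In particular, the normal density is $(1+o(1))t\nu/N$ within distance $2Jw$ of $t$.

Let $\zeta$ be the probability density proportional to $\operatorname{sinc}^{2r}(8x/w)$, where $\operatorname{sinc}u=\sin(u)/u$ and $r=\lceil2\ell\rceil$. Its normalizing constant is $O(r/w)$. Its Fourier transform is supported in $[-L,L]$, where $L=16r/w\le\nu$.

From $\operatorname{sinc}u=\int_0^1\cos(us)\,ds$, all derivatives of $\operatorname{sinc}$ are bounded by $2/|u|$. Leibniz's rule then gives
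$$\int_{|x|\ge w}|\zeta^{(p)}(x)|\,dx=O(4^{-2r}L^p)\le N^{-3}L^p\qquad(p\ge0).\tag{A.2}$$

Let $I_j^+$ be the $w$-neighborhood of $I_j$, and define
$$f_j=\mathbf 1_{I_j}*\zeta,\qquad q_j=\mathbb Ef_j(Z),\qquad g_j=f_j-q_j,$$
$$q_j^+=\mathbb P(Z\in I_j^+),\qquad F_j=\mathbf 1_{I_j^+}+2q_j^+ .$$
Uniformly in $j\ge1$,
$$Nq_0=\nu-(1+o(1))J\mu,\qquad Nq_0^+\sim\nu,\qquad Nq_j\sim\mu,\qquad Nq_j^+\sim3\mu.\tag{A.3}$$
Bernstein's inequality for band-limited functions gives $|f_j^{(p)}|\le L^p$. Together with (A.2), this yields
$$|g_j^{(p)}|\le L^pF_j\qquad(p\ge0).\tag{A.4}$$

### A.4. The comparison lemma

Let $\xi^\circ$ be the centered variable with values $(1\pm\sqrt5)/2$, familiar from the wild bootstrap [13]. Since $(\xi^\circ)^2=\xi^\circ+1$, its moments are $0,1,1,2,3,\ldots$. Let $\xi_1,\xi_2,\ldots$ be independent copies of $\eta+\xi^\circ$, independent of the field $Z$. Then
$$\mathbb E\xi_h=\eta,\qquad\mathbb E\xi_h^2=1+\eta^2,\qquad\mathbb E\xi_h^p\ge1\quad(p\ge2).$$
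Fix a window and drop its index. Define $Y_{n,m}=\xi_{|n-m|}F(Z_{n,m})$ and $Y_{n,n}=0$. All mixed moments of the entries of $Y$ are nonnegative.

**Lemma A.2.** *For pairs $e_1,\ldots,e_k$ with $k\le\ell^4$,*
$$\Big|\mathbb E\prod_ig(Z_{e_i})\Big|\le\mathbb E\prod_iY_{e_i},$$
$$\Big|\mathbb E\prod_ig(Q_{e_i})-\mathbb E\prod_ig(Z_{e_i})\Big|\le6\ell^4\eta\ \mathbb E\prod_iY_{e_i}.$$

*Proof.* Expand $e^{\mathcal H(z)}=\sum_\alpha C_\alpha z^\alpha$. Then $C_0=1$, and $|C_\alpha|\le eR^{-|\alpha|}$ by Cauchy's estimates. The function $g$ is the Fourier transform of a finite complex measure on $[-L,L]$, and $L/R\le\eta^2$. Integrating Lemma A.1 at imaginary $z$ against $k$ copies of this measure gives the absolutely convergent expansion
$$\mathbb E\prod_ig(Q_{e_i})=\sum_\alpha C_\alpha\,\mathbb E\prod_ig^{(\alpha_i)}(Z_{e_i}).$$

Suppose that exactly $s$ of the indices $i$ have a lag that occurs only once in the list. For such an index, $Z_{e_i}$ is independent of the other variables. Since $\mathbb Eg(Z)=0$, every term with $\alpha_i=0$ vanishes.

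By (A.4), the terms with $\alpha\ne0$ therefore contribute at most $\mathbb E\prod F(Z_{e_i})$ times
$$e\,\eta^{2s}(1-\eta^2)^{-k}\quad\text{if }s\ge1,\qquad e\big((1-\eta^2)^{-k}-1\big)\quad\text{if }s=0 .$$
Both factors are at most $6\ell^4\eta^{s+1}$. Finally, $\mathbb E\prod Y_{e_i}\ge\eta^s\,\mathbb E\prod F(Z_{e_i})$. This proves the second inequality. The left side of the first is zero if $s\ge1$, and is at most $\mathbb E\prod F(Z_{e_i})$ otherwise. ∎

Let $A_j$ be the matrix with entries $g_j(Q_{n,m})$ and zero diagonal, and write $A=A_0$. Let $Y$ be built from the same window as $A_j$. Summing Lemma A.2 over closed walks gives
$$\mathbb E\operatorname{tr}A_j^k\le2\,\mathbb E\operatorname{tr}Y^k\qquad(k\le\ell^4).\tag{A.5}$$

The diagonals of $Y$ are independent and its entries are bounded by $2$, so (F2) applies. Also
$$\|\mathbb EY\|\le3Nq_j^+\eta\le4,\qquad s(Y)^2\le4Nq_j^+ .\tag{A.6}$$
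For the second bound, note that $\mathbb EY_{n,m}^2\le2q_j^+$, and that $Y_{n,p}$ and $Y_{p,m}$ are independent unless $n=m$ or $2p=n+m$.

## Appendix B. The nearest-neighbor rule

**Lemma B.1.** *W.h.p. every vertex has between $\nu$ and $\nu+O(\ell\sqrt\nu)$ neighbors, $D_{n,n}=e^{-2/\sigma^2}\nu\,(1+O(\ell/\sqrt\nu))$ for all $n$, and*
$$\nu S=A+yy^T-T+\mathcal E.\tag{B.1}$$
*Here $T$ is positive semidefinite, $\operatorname{tr}T\le\nu$, $\|\mathcal E\|=o(\sqrt\nu)$, and $y$ is within distance $O(\ell)$ of the line spanned by $\phi_1$.*

*Proof.* **Counting within windows.** Take $k=2\lceil\ell\rceil$. By (A.5), (A.6), (F2) and (F3), we have $[A_j]_k=O\big((\ell Nq_j^+)^{1/2}\big)$.

A row sum of $Y$ is a sum of independent bounded variables, one for each lag. Its mean is $O(1)$ and its variance is $O(Nq_j^+)$. Bernstein's inequality for independent sums and Lemma A.2 therefore give the same bound for the $L^k$ norm of a row sum of $A_j$.

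By Markov's inequality and a union bound, w.h.p. the following hold for all $n$ and all $j\ge1$:
$$\|A\|=O(\sqrt{\nu\ell}),\qquad\|A_j\|=O(\ell^2),$$
$$\sum_mf_0(Q_{n,m})=\nu-(1+o(1))J\mu,\qquad\sum_mf_j(Q_{n,m})=(1+o(1))\mu.\tag{B.2}$$
We work on this event and on (A.1).

**Locating the thresholds.** Let $s_j=f_0+\cdots+f_j=\mathbf 1_{[t_j,\ell]}*\zeta$. By (A.2),
$$|s_j(Q_{n,m})-\mathbf 1_{Q_{n,m}\ge t_j}|\le N^{-3}\quad\text{unless }|Q_{n,m}-t_j|<w.\tag{B.3}$$
Let $\tau_n$ be the $\nu$th largest of the numbers $\tilde Q_{n,m}$, $m\ne n$. The row sums of $s_j(Q)$ are $\nu+(j-J)\mu+o(J\mu)$. Using this at $j=\lfloor J/2\rfloor$ and $j=\lceil3J/2\rceil$ shows that $\tau_n\in I_{j(n)}$ for some $j(n)\in[J/3,5J/3]$.

Let $B$ be the unweighted adjacency matrix of $\Gamma$, without loops. Then $B_{n,m}=1$ if $\tilde Q_{n,m}>\min(\tau_n,\tau_m)$, and $B_{n,m}=0$ if $\tilde Q_{n,m}<\min(\tau_n,\tau_m)$. In particular $B_{n,m}\le s_{2J}(Q_{n,m})+N^{-3}$, so the number of neighbors lies between $\nu$ and $\nu+O(J\mu)$. Also,
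$$Q_{n,m}\ge t_0-2w\ \Longrightarrow\ B_{n,m}=1.\tag{B.4}$$

**Smoothing.** Put $B'_{n,m}=s_{\max(j(n),j(m))}(Q_{n,m})$ for $n\ne m$. Let $U_{n,m}$ be the indicator of $|Q_{n,m}-t_{j(n)}|\le2w$. Both matrices have zero diagonal. By (B.3), $|B-B'|\le U+U^T+N^{-3}$ entrywise. Moreover,
$$U_{n,m}\le2\sum_{|j-j(n)|\le3}f_j(Q_{n,m}).$$
So $U$ has row sums $O(\mu)$ and column sums $O(J\mu)$. Schur's test gives
$$\|B-B'\|=O(\mu\sqrt J)=O(\nu^{1/4}\ell^{15/8})=o(\sqrt\nu).$$

**Decomposition.** Let $z_j$ be the indicator vector of $\{n:j(n)<j\}$, and $P_j=\operatorname{diag}(z_j)$. Then $B'_{n,m}=\sum_jf_j(Q_{n,m})(1-z_j(n)z_j(m))$. Put $\bar q=\sum_jq_j\sim\nu/N$. Up to a diagonal matrix of norm $o(1)$,
$$B'=A+\bar q\,\mathbf 1\mathbf 1^T-\sum_{j\ge1}q_jz_jz_j^T+\sum_{j\ge1}(A_j-P_jA_jP_j).$$
The first sum is positive semidefinite with trace $O(J\mu)=o(\nu)$. The second has norm $O(J\ell^2)=o(\sqrt\nu)$.

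**Weights and normalization.** By (A.1), the matrix $e^{2/\sigma^2}W-B$ has absolute row sums $O(1)$. This gives the estimate on $D$. Hence $\nu S=\Delta(e^{2/\sigma^2}W)\Delta$, with $\Delta$ diagonal and $\|\Delta-I\|=O(\ell/\sqrt\nu)$.

Now $\|\Delta A\Delta-A\|=O(\ell^{3/2})$, which gives (B.1) with $y=\sqrt{\bar q}\,\Delta\mathbf 1$. Finally, $\phi_1$ is proportional to $\Delta^{-1}\mathbf 1$, and $\sqrt{\bar q}\,\|(\Delta-\Delta^{-1})\mathbf 1\|=O(\ell)$. ∎

As a consequence, uniformly in $j\ge2$,
$$\nu\lambda_j\le\phi_j^TA\phi_j+o(\sqrt\nu)\le\|A\|+o(\sqrt\nu).\tag{B.5}$$

*Proof of Proposition 3.1.* Lemma B.1 gives the number of edges. By (B.2) and (B.3), every row has at least $(1-o(1))\nu$ entries with $Q_{n,m}\ge t_0-w$. Also
$$|Q_{n+1,m+1}-Q_{n,m}|\le2\log^2N'/\sqrt d\le w.$$
By (B.4), these pairs and their shifts are edges, apart from the $O(\nu)$ pairs containing $N$.

Now fix an ordering of an Erdős–Rényi graph of density $p\le2\nu/N$. Split the pairs by the parity of their smaller endpoint. Within each class, the events "the pair and its shift are both edges" are independent, with probability $p^2$. The chance that either class has $N\nu/8$ successes is at most $2(32e\nu/N)^{N\nu/8}=o(1/N!)$. A union bound over orderings finishes the proof. ∎

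## Appendix C. Proof of the upper bounds

By (B.5), it suffices to bound $[A]_k$ for a suitable $k\ge2\ell$. Everything in this appendix also holds if $A$ is enlarged to size $(1+o(1))N$ with the same function $g_0$.

### C.1. The covariance along a diagonal

**Lemma C.1.** *Let $f$ be either $f_0$ or $\mathbf 1_{I_0^+}$, and let $c(s)=\operatorname{Cov}(f(Z_{n,m}),f(Z_{n+s,m+s}))$. Then $c$ is nonnegative, positive definite and nonincreasing in $|s|$. The error $\delta(s)=c(s)-\frac\nu N\psi(\ell s/d)$ satisfies*
$$\sup_s|\delta(s)|=o(\nu/N),\qquad\sum_{s\in\mathbb Z}|\delta(s)|=o(\nu a).$$

*Proof.* The Hermite expansion writes $c(s)$ as a power series in $(1-|s|/d)_+$ with nonnegative coefficients. This proves the first assertions.

First consider $f=\mathbf 1_{[u,\infty)}$ with $u=t+o(1/t)$. The derivative of a bivariate normal orthant probability with respect to the correlation is the density at the corner. So for $|s|\le d$,
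$$c(s)=\int_0^{1-|s|/d}\frac{e^{-u^2/(1+r)}}{2\pi\sqrt{1-r^2}}\,dr=\frac{e^{-u^2/2}}{\pi u}\int_{y_s}^u\frac{e^{-y^2/2}}{1+y^2/u^2}\,dy,\qquad y_s^2=\frac{u^2|s|}{2d-|s|}.$$
Here we substituted $y^2=u^2(1-r)/(1+r)$. The prefactor is asymptotic to $\sqrt{2/\pi}\,\nu/N$. Hence $c(s)\sim\frac\nu N\psi(\ell s/d)$ uniformly for bounded $\ell s/d$, and $c(s)\le\frac{2\nu}N\psi(\ell s/2d)$ for all $s$. Both estimates follow.

Each of our two functions lies between two such indicators, up to an error of Gaussian mean $O(N^{-3})$. Their means are $O(\nu/N)$. So their covariances lie between those of the indicators up to $O(\nu^2/N^2)$, and they vanish for $|s|\ge d$. Since $d\nu^2/N^2=o(\nu a)$, the lemma follows. ∎

For the rest of this appendix, take $f=\mathbf 1_{I_0^+}$. Along a diagonal, $Y$ has covariance
$$(1+\eta^2)c(s)+9(q_0^+)^2.\tag{C.1}$$
Let $G$ be the centered symmetric Gaussian matrix with zero main diagonal and independent upper diagonals of covariance $c$. The Gaussian version of $Y$ is $\mathbb EY+\sqrt{1+\eta^2}\,G+3q_0^+G'$. Here $G'$ is a Gaussian Toeplitz matrix, and $[G']_k=O(\sqrt{kN})$ by (F3). Thus (A.5), (A.6) and (F2) give
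$$[A]_k\le(1+o(1))[G]_k+o(\sqrt\nu)\qquad(2\ell\le k\le\ell^{3/2}).\tag{C.2}$$

We compare $G$ with cyclic matrices. Let $\tilde c$ be a nonnegative, even, positive definite function on $\mathbb Z_M$. Let $X$ be Gaussian with independent cyclic diagonals of covariance $\tilde c$, and put $\tilde G=(X+X^T)/\sqrt2$. Then
$$\mathbb E\,\tilde G_{n,m}\tilde G_{n',m'}=\tilde c(n-m')\mathbf 1_{n-m'=m-n'}+\tilde c(n-n')\mathbf 1_{n-n'=m-m'} .$$
Let $\hat G$ be $\tilde G$ written in the Fourier basis, and let $\hat c(\alpha)=\sum_s\tilde c(s)e^{-2\pi i\alpha s/M}\ge0$. Direct summation gives
$$\mathbb E\,\hat G_{\alpha,\beta}\hat G_{\alpha',\beta'}=\hat c(\alpha-\beta)\big(\mathbf 1_{(\alpha',\beta')=(\beta,\alpha)}+\mathbf 1_{(\alpha',\beta')=(-\alpha,-\beta)}\big).\tag{C.3}$$
By Wick's formula, increasing nonnegative entry covariances, or adding indices, can only increase the expected trace of a power.

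### C.2. The case $a\to0$

Let $M\sim N$ be an odd prime at least the size of $G$, and let $\tilde c(s)=\sum_jc(s+jM)$. Then $[G]_k\le[\hat G]_k$. Put
$$\omega^2=\sum_sc(s)\sim2\nu a,\qquad b=\lceil Mc(0)/\omega^2\rceil+1 .$$
Then $b\to\infty$ and $b\omega^2\sim\nu$. Since $c$ is monotone,
$$\max\hat c\le\omega^2,\qquad\sum_\alpha\hat c(\alpha)=M\tilde c(0)\le Mc(0)+\omega^2\le b\omega^2 .$$

**Lemma C.2.** *Let $U_b$ and $O_b$ be $b\times b$ GUE and GOE matrices with off-diagonal variance one. For even $k$,*
$$\mathbb E\operatorname{tr}\hat G^k\le\omega^k\Big(\frac Mb\,\mathbb E\operatorname{tr}U_b^k+\mathbb E\operatorname{tr}O_b^k\Big).$$

*Proof.* Expand the trace over $(\alpha_1,\ldots,\alpha_k)$ and apply Wick's formula. A *diagram* is a pairing of the $k$ steps, with a choice of one of the two terms of (C.3) for each pair. Call it *straight* if it always chooses the first term.

A diagram imposes relations $\alpha_p=\pm\alpha_q$. Let $V$ be the number of resulting classes of positions, ignoring signs. Then $\mathbb E\operatorname{tr}O_b^k$ is the sum of $b^V$ over all diagrams, and $\mathbb E\operatorname{tr}U_b^k$ is the sum over straight ones.

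The relations define a subspace of $\mathbb F_M^k$ of dimension at most $V$. Map this subspace linearly to $\mathbb F_M^{k/2}$ by recording the increment of one step in each pair. The weight of a sequence is the product of $\hat c$ over these increments.

If the map has rank $r$, some $r$ coordinates parametrize its image. Sum $\hat c$ over these coordinates and bound the other factors by $\max\hat c$. The diagram then contributes at most $|\ker|\,b^r\omega^k$.

Paired increments agree up to sign, so the kernel consists of constant sequences. For a straight diagram, $|\ker|=M$ and $r=V-1$. Any other diagram contains a relation $\alpha_p=-\alpha_q$. Since $M$ is odd, its kernel is trivial, and $r\le V$. ∎

The norms of $U_b$ and $O_b$ have mean $(2+o(1))\sqrt b$. By (F4), with $x=(2+o(1))\sqrt\nu$,
$$\mathbb E\operatorname{tr}G^k\le M(x+\omega\gamma_k)^k+b(x+\sqrt2\,\omega\gamma_k)^k.\tag{C.4}$$

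If $d/N\to0$, then $a\ell\to0$. Choose an even $k\le\ell^{3/2}$ with $k/\ell\to\infty$ and $ka\to0$. Since $b\le N$, (C.2) and (C.4) give $[A]_k\le(2+o(1))\sqrt\nu$.

If $d/N$ is bounded below, then $b=O(\ell)$. Take $k=2\lceil\ell\rceil$. Then $b2^{k/2}=o(M)$, because $\log2<1$, so the second term of (C.4) is negligible. As $M^{1/k}\to\sqrt e$ and $\omega^2\sim\nu K(a)^2$,
$$[A]_k\le(1+o(1))\big(2\sqrt e+K(a)\sqrt{2\ell}\big)\sqrt\nu .$$
This is at most $(1+\sqrt e+o(1))\Lambda\sqrt\nu$, and $1+\sqrt e<3$. If $d/N\to\infty$, it is $(1+o(1))\Lambda\sqrt\nu$.

### C.3. The case $a\to a_0\in(0,\infty]$

Fix a small $\varepsilon>0$. Let $k=2\lceil\ell\rceil$ and $\psi_0(s)=\psi(s/a_0)$.

By convexity, $\psi_0$ is a positive mixture on $[-2,2]$ of a constant and triangles $(1-|s|/u)_+$ with $u\le2$. Its $4$-periodic extension therefore has nonnegative Fourier coefficients. Adding a constant to a Fejér mean gives an even trigonometric polynomial $p$ of period $4$, with nonnegative coefficients, such that
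$$\psi_0+\varepsilon\le p\le\psi_0+3\varepsilon\quad\text{on }[-2,2].$$
Choose also a real trigonometric polynomial $\chi$ of period $4$ with
$$\mathbf 1_{[-\varepsilon,1+\varepsilon]}\le\chi\le\mathbf 1_{[-2\varepsilon,1+2\varepsilon]}+\varepsilon\quad\text{on }[-2,2].$$

Take $M=4N$ and $\tilde c(s)=\frac\nu Np(s/N)$. Define $H_{n,m}=\chi(n/N)\tilde G_{n,m}\chi(m/N)$. Lemma C.1 and Wick's formula give $[G]_k\le[H]_k$.

In the Fourier basis, $H$ has bandwidth $O_\varepsilon(1)$. So the diagonal entry of $H^k$ at frequency $\alpha$ is at most $\|H_\alpha\|^k$, where $H_\alpha$ is the compression of $H$ to $O_\varepsilon(k)$ consecutive frequencies around $\alpha$. By (C.3), $\mathbb E\hat G^2$ is diagonal with entries $O(\nu)$. Hence $s(H_\alpha)^2=O(\nu)$, and (F3) gives
$$\mathbb E\|H_\alpha\|=O(\sqrt{\nu\log k})=o(\sqrt{\nu\ell}).$$

Next we bound the variance required in (F4). Let $v$ be a unit vector supported on these frequencies, and let $(y_\beta)$ be the Fourier coefficients of $\chi v$. By (C.3),
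$$\operatorname{Var}(v^*Hv)=\sum_{\beta,\beta'}\hat c(\beta-\beta')|y_\beta|^2|y_{\beta'}|^2+\sum_{\beta,\beta'}\hat c(\beta-\beta')\,\bar y_\beta y_{\beta'}\bar y_{-\beta}y_{-\beta'} .$$
By Cauchy–Schwarz, the second sum is at most the first. It vanishes unless the support of $y$ meets its negative, which is possible for only $O_\varepsilon(k)$ values of $\alpha$.

Let $V$ be the trigonometric polynomial of norm one in $L^2(\mathbb R/4\mathbb Z)$ that has the same Fourier coefficients as $v$. The first sum equals
$$\nu\int_{-2}^2p(s)\,|r_{\chi V}(s)|^2\,ds,$$
where the autocorrelation is taken over one period.

We have $|\chi V|\le u+\varepsilon|V|$, where $u=|V|\mathbf 1_{[-2\varepsilon,1+2\varepsilon]}$. So the integral is at most $\int\psi_0r_u^2+O(\varepsilon)$. Rescale the support of $u$ to $[0,1]$. Since $\psi_0$ is nonincreasing in $|s|$, we get $\int\psi_0r_u^2\le(1+4\varepsilon)K(a_0)^2$.

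Now (F4) yields, with an absolute constant $C$,
$$\mathbb E\operatorname{tr}G^k\le\big(M+O_\varepsilon(k)2^{k/2}\big)\Big(o(\sqrt{\nu\ell})+\gamma_k\sqrt{\nu(K(a_0)^2+C\varepsilon)}\Big)^k .$$
Take $k$th roots and let $\varepsilon\to0$. With (C.2) and Section C.2, this proves
$$[A]_{2\lceil\ell\rceil}\le(1+o(1))\Lambda\sqrt\nu\qquad\text{whenever }d/N\to\infty.\tag{C.5}$$
All the upper bounds in Theorem 4.2 now follow from (B.5) and Markov's inequality. ∎

## Appendix D. Proof of the lower bounds

### D.1. The Alon–Boppana bound

We use the classical argument (see [14]). Fix $r$. The degrees are $N^{o(1)}$, so there are $d'+1$ vertices at mutual distances greater than $2r+1$. The degrees are also at least $\nu$. Hence each of these vertices starts at least $\frac1{r+1}\binom{2r}r(\nu-1)^r$ closed walks of length $2r$, all within its ball of radius $r$.

The restriction of $\nu S$ to these balls is block diagonal, and $\nu S\ge(1-o(1))B$ entrywise. Interlacing, followed by $r\to\infty$, gives $\nu\lambda_{d'+1}\ge(2-o(1))\sqrt\nu$.

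### D.2. Testing against tones

It remains to prove $\nu\lambda_{d'+1}\ge(1-o(1))K(a)\sqrt{2\nu\ell}$ when $d/N$ is bounded below. Fix a small $\varepsilon>0$.

Choose a continuous $v\ge0$ on $[0,1]$, of norm one, whose value in (4.1) is at least $(1-\varepsilon/2)K(a)^2$ for large $N$. If $a\to0$, take $v=1$. Put $v_n=v(n/N)/\sqrt N$ for $1\le n\le N$, and $v_n=0$ otherwise. Let $v^\theta=(e^{in\theta}v_n)_n$, so that $\|v^\theta\|\to1$. Then
$$(v^\theta)^*Av^\theta=\sum_{h=1}^{N-1}\cos(h\theta)X_h^Q,\qquad X_h^Q=2\sum_nv_nv_{n+h}\,g_0(Q_{n,n+h}).$$
Define $X_h^Z$ and $X_h^Y$ by replacing $g_0(Q)$ with $g_0(Z)$ and with $Y$. All these variables are $O(1)$.

Let $V_h=\operatorname{Var}X_h^Z$, and let $c$ now be the covariance of Lemma C.1 for $f=f_0$. Expanding the variances and using that lemma,
$$\omega_v^2:=\frac12\sum_hV_h=\sum_{|s|<N}c(s)\Big[\Big(\sum_nv_nv_{n+s}\Big)^2+O(1/N)\Big]\sim\nu\int\psi(s/a)\,r_v(s)^2\,ds .$$
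Thus $\omega_v^2\ge(1-\varepsilon)\nu K(a)^2$, and $\omega_v^2\asymp\nu\min(a,1)\gtrsim\nu/\ell$. The same lemma and (C.1) give, uniformly in $h$,
$$V_h=O(\omega_v^2/N),\qquad\operatorname{Var}X_h^Y=V_h+o(\omega_v^2/N).\tag{D.1}$$

**Lemma D.1.** *Let $\alpha_h=O(\sqrt\ell/\omega_v)$ be real numbers. Put $X^Q=\sum\alpha_hX_h^Q$ and $V=\sum\alpha_h^2V_h$. Uniformly in these coefficients and in $u\in[\ell^2,4\ell^2]$,*
$$\mathbb E\big[e^{X^Q};\ |X^Q|\le u\big]=(1+o(1))e^{V/2}.$$

*Proof.* Put $X^Z=\sum\alpha_hX_h^Z$ and $X^Y=\sum|\alpha_h|X_h^Y$. Both are sums of independent terms of size $O(\ell/\sqrt\nu)=O(\ell^{-3})$. We have $V=O(\ell)$, and $\mathbb EX^Y=o(1)$ by (A.6). Expanding the logarithmic moment generating functions and using (D.1),
$$\mathbb Ee^{X^Z}\sim e^{V/2},\qquad\mathbb Ee^{X^Y}=e^{V/2}N^{o(1)},\qquad\mathbb Ee^{2X^Z}+\mathbb Ee^{2X^Y}=N^{O(1)} .$$

Let $\mathcal T$ be the Taylor polynomial of $e^x$ of degree $\lceil\ell^3\rceil$. All moments of $X^Y$ are nonnegative, and $\eta=O(N^{-1/24})$. Lemma A.2 therefore gives
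$$|\mathbb E\mathcal T(X^Q)-\mathbb E\mathcal T(X^Z)|\le6\ell^4\eta\,\mathbb Ee^{X^Y}=o(e^{V/2}).$$

Let $X$ be either $X^Q$ or $X^Z$. For $j\le\ell^4$ we have $|\mathbb EX^j|\le2\mathbb E(X^Y)^j\le2j!\,\mathbb Ee^{X^Y}$. Taking $j=2\lfloor\ell^2/2\rfloor$ gives $\mathbb P(|X|>\ell^2)\le e^{-\ell^2/2}$.

The coefficients of $\mathcal T^2$ lie between $0$ and those of $e^{2x}$, so $\mathbb E\mathcal T(X)^2\le2\mathbb Ee^{2X^Y}=N^{O(1)}$. Also $\mathcal T(x)-e^x=o(1)$ uniformly for $|x|\le4\ell^2$. By Cauchy–Schwarz,
$$\mathbb E\mathcal T(X)=\mathbb E[e^X;\ |X|\le u]+o(1).$$
For $X=X^Z$, Cauchy–Schwarz also removes the restriction $|X|\le u$ at cost $o(1)$. ∎

**Choosing the frequencies.** Let $\theta$ range over the $N$ multiples of $2\pi/N$, and put $\hat V(\theta)=\sum_hV_h\cos(h\theta)$. By Parseval's identity and (D.1), $\sum_\theta\hat V(\theta)^2=O(\omega_v^4)$. Hence only $O(\ell^4)$ frequencies have $|\hat V(\theta)|>\omega_v^2/\ell^2$.

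A greedy choice gives a set $\Theta$ of at least $N/\ell^5$ frequencies such that $2\theta$ and $\theta\pm\theta'$ avoid these exceptions, for all distinct $\theta,\theta'\in\Theta$. For $\theta,\theta'\in\Theta$ we then have
$$\sum_hV_h\cos(h\theta)\cos(h\theta')=\omega_v^2\big(\mathbf 1_{\theta=\theta'}+O(\ell^{-2})\big).$$

**A truncated second moment.** Put $y_\theta=(v^\theta)^*Av^\theta/\omega_v$ and $\beta=(1-2\varepsilon)\sqrt{2\ell}$. Define
$$\Xi_\theta=e^{\beta y_\theta-\beta^2/2}\,\mathbf 1_{|y_\theta-\beta|\le\varepsilon\beta}.$$
Lemma D.1 gives $\mathbb E[e^{\beta y_\theta-\beta^2/2};\ |\beta y_\theta|\le2\ell^2]\to1$. Applied to $(1\pm\varepsilon)\beta y_\theta$, it shows by Chernoff's bound that the region $|y_\theta-\beta|>\varepsilon\beta$ contributes $O(e^{-\varepsilon^2\beta^2/2})$. So $\mathbb E\Xi_\theta\to1$, uniformly on $\Theta$.

Applied to $\beta(y_\theta+y_{\theta'})$, the lemma gives $\mathbb E\Xi_\theta\Xi_{\theta'}\le1+o(1)$ for $\theta\ne\theta'$. Finally,
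$$\Xi_\theta\le e^{\beta^2(1/2+\varepsilon)}\le N^{1-2\varepsilon}=o(|\Theta|).$$
Chebyshev's inequality gives $\sum_\Theta\Xi_\theta\ge|\Theta|/2$ w.h.p. Consequently, at least $N^\varepsilon$ frequencies satisfy $y_\theta\ge(1-\varepsilon)\beta$.

**Conclusion.** Let $T'=T+\nu\sum_{j\le d'}\phi_j\phi_j^T$, which has trace $N^{o(1)}$. Since $\lambda_{d'+1}>0$ by Section D.1, (B.1) implies
$$A\preceq\big(\nu\lambda_{d'+1}+o(\sqrt\nu)\big)I+T'.$$
Summing over all $N$ frequencies gives $\sum_\theta(v^\theta)^*T'v^\theta\le\|v\|_\infty^2\operatorname{tr}T'$. So one of the $N^\varepsilon$ frequencies just found has $(v^\theta)^*T'v^\theta=o(1)$. Therefore
$$\nu\lambda_{d'+1}\ge(1-\varepsilon-o(1))\,\beta\,\omega_v.$$
Letting $\varepsilon\to0$ completes the proof of Theorem 4.2. ∎

## Appendix E. Proof of Theorem 4.4

Fix a small $\varepsilon>0$ and let $m=\lceil N^{1-\varepsilon}\rceil$. Extend the signal by $m$ samples. Let $A^+$ be the corresponding enlargement of $A$ to size $N+m$, viewed as an operator on the square-summable sequences on $\mathbb Z$. Let $\Pi$ be its spectral projection for $[e^{-\varepsilon}\Lambda\sqrt\nu,\infty)$. By (C.5) and Markov's inequality, w.h.p.
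$$\|A^+\|\le(1+o(1))\Lambda\sqrt\nu,\qquad\operatorname{rank}\Pi\le N^{3\varepsilon}.\tag{E.1}$$

For $0\le s<m$, the quantity $\sqrt d\,(Q_{n+s,n'+s}-Q_{n,n'})$ is a sum of $2s$ martingale differences bounded by $\log^2N'$. Since $d\ge N$, Azuma's inequality shows that w.h.p.
$$|Q_{n+s,n'+s}-Q_{n,n'}|\le N^{-\varepsilon/3}\le w\qquad\text{for all }n\ne n',\ 0\le s<m .$$
By (A.2) and (B.4), the corresponding entries of $A^+$ differ by at most $LN^{-\varepsilon/3}(B_{n,n'}+N^{-3})$. These bounds have row sums $o(1)$.

Let $\phi=\phi_j$ with $2\le j\le d'+1$, and let $\mathsf U$ be the time shift. The last estimate, (B.5) and Theorem 4.2 give
$$\langle\mathsf U^s\phi,A^+\mathsf U^s\phi\rangle\ge(1-o(1))\Lambda\sqrt\nu .$$
In view of (E.1), this forces
$$\|\Pi\,\mathsf U^s\phi\|=1-o(1),\quad\text{uniformly in }j\text{ and }0\le s<m.\tag{E.2}$$

Divide the circle into $m$ equal arcs. Call an arc *heavy* if it has mass at least $N^{-4\varepsilon}$ for the probability measure $|\hat\phi|^2d\theta/2\pi$. There are at most $N^{4\varepsilon}$ heavy arcs. Write $\phi=\phi'+\phi''$, where the Fourier transform of $\phi'$ is the restriction of $\hat\phi$ to the heavy arcs.

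For any coefficients $\alpha_0,\ldots,\alpha_{m-1}$, the classical large sieve inequality gives
$$\Big\|\sum_s\alpha_s\mathsf U^s\phi''\Big\|^2\le N^{-4\varepsilon}\sum_{\text{arcs}}\max_{\theta\in\text{arc}}\Big|\sum_s\alpha_se^{-is\theta}\Big|^2\le CmN^{-4\varepsilon}\sum_s|\alpha_s|^2 .$$
By duality, $\sum_s|\langle\mathsf U^s\phi'',x\rangle|^2\le CmN^{-4\varepsilon}$ for every unit vector $x$. Summing over an orthonormal basis of the range of $\Pi$ gives
$$\frac1m\sum_s\|\Pi\,\mathsf U^s\phi''\|^2\le CN^{-\varepsilon}.$$
For some $s$ we thus have $\|\Pi\,\mathsf U^s\phi''\|=o(1)$, and (E.2) yields $\|\phi'\|\ge1-o(1)$. Replacing $\varepsilon$ by $\varepsilon/4$ proves the theorem. ∎
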